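\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\K}{\mathbb K}
\newcommand{\A}{\mathcal A}

\title{On the limits of polynomial recurrence\\ for reliability systems with a warm reserve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A system of $n\ge2$ dependent repairable elements with bounded measurable intensities $\lambda_i$ and elapsed times $x_i$ is studied through the sum $\Theta=\sum x_i\lambda_i$. Suppose that $\Theta$ equals a constant $\theta$ outside a bounded set. Then, however the elements interact, the system is recurrent iff $\theta\ge n-1$. For $\theta>n-1$ the return time has a tail of exact order $t^{-(\theta-n+1)}$ and an explicit limit law from distant states. If the intensities are also locally bounded away from zero, a stationary distribution exists iff $\theta>n$, and the convergence to it has exact order $t^{-(\theta-n)}$. One-sided bounds on $\Theta$ give one-sided estimates. For $n=2$ this shows that Veretennikov's constant $2$ is optimal for the inequality on $\Theta$ on which his proof rests, and it gives the optimal conditions for higher moments under that inequality.
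\end{abstract}

\section{Introduction}

We study a system of $n$ elements which alternate between work and repair. Element $i$ has spent time $x_i$ in its present regime and leaves it with an intensity $\lambda_i$, which may depend on the regimes and elapsed times of all the elements. Let $\tau$ be the first moment when $|x|=x_1+\dots+x_n\le K$. For two elements with bounded intensities satisfying
\begin{equation}\label{old}
\lambda_i\ge \frac{\gamma}{1+x_i}\quad\mbox{for all } i,
\end{equation}
Veretennikov \cite{V} proved that $\E\tau<\infty$ if $\gamma>2$, and that $\E\tau^{k+1}<\infty$ if $\gamma>2(1+2k)$, provided $K$ is large. (A version for small $K$ is stated there with $\gamma>2(1+k)$.) The proofs of these two estimates use (\ref{old}) only through its consequence
\begin{equation}\label{new}
\Theta:=x_1\lambda_1+\dots+x_n\lambda_n\ge\theta\quad\mbox{for } |x|>K,
\end{equation}
with $\theta$ close to $\gamma$. Condition (\ref{new}) restricts a single weighted sum of the intensities and says nothing about how this sum is divided among the elements.

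Our aim is to find exactly what follows from (\ref{new}). For two elements the answer is as follows. The constant $2$ cannot be lowered, since \emph{no} system with $\Theta\le2$ outside a bounded set has a stationary distribution. The moment of order $k+1$ is guaranteed iff $\theta>k+2$. Moreover, for $\theta>1$,
\[
\PP(\tau>t)\le\frac{x_1(1+t/x_1)^{1-\theta}-x_2(1+t/x_2)^{1-\theta}}{x_1-x_2},
\]
and this bound is attained in the limit of distant initial states by \emph{every} system with equality in (\ref{new}). So the limit law of $\tau$ does not depend on whether the older or the younger element is favoured. We prove these results for every $n\ge2$, together with matching upper and lower bounds for the convergence rate, a question postponed in \cite{V}. The optimality claims refer to (\ref{new}). The elementwise assumption (\ref{old}) carries more information; Remark \ref{rem3} shows how our method uses it.

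Exponential convergence for intensities bounded away from zero is due to Zverkina \cite{Z1}. In \cite{Z2,Z3} she gives polynomial upper bounds when each intensity has a minorant which depends only on the element's own elapsed time and corresponds to a lifetime with a finite second moment. These papers contain no lower bounds for the rate, and (\ref{new}) provides no such minorant, as the example $\lambda_i=\theta/\max(1,|x|)$ shows. Exact results on simultaneous renewals are available for \emph{independent} components, see \cite{AB,SW}.

The main tool is an identity (Lemma \ref{lem}). If the elapsed times are multiplied by independent exponential variables and added up, the generator of the system becomes that of a squared Bessel process of dimension $2(n-\Theta)$. Intertwinings of this kind for one-dimensional saw-tooth processes go back to Carmona, Petit and Yor \cite{CPY}, and for independent self-similar elements the identity is to be expected from the additivity theorem of Shiga and Watanabe \cite{ShW}. What appears to be new is that it holds under arbitrary dependence, with the intensities entering only through $\Theta$. From Lyapunov functions we pass to hitting times by methods in the tradition of \cite{L,AIM}.

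\section{Setting}

Fix $n\ge2$. A state is a pair
\[
Z=(\sigma,x)\in{\cal S}:=\{0,1\}^n\times[0,\infty)^n,
\]
where $\sigma_i=0$ for a working element and $\sigma_i=1$ for a failed one. Between jumps the state follows the flow $Z+s:=(\sigma,x_1+s,\dots,x_n+s)$. With intensity $\lambda_i(Z)$ it jumps to $Z^i=(\sigma^i,x^i)$, in which $\sigma_i$ is replaced by $1-\sigma_i$ and $x_i$ by $0$. This defines a right-continuous strong Markov process $Z_t=(\sigma_t,X_t)$, see \cite{D}.

\subsection*{Assumptions and notations}

{\it The only standing assumption is that the $\lambda_i$ are nonnegative Borel functions with $\lambda_1+\dots+\lambda_n\le\Lambda<\infty$.} For $K>0$ put
\[
\Theta(Z):=\sum_i x_i\lambda_i(Z),\qquad \K:=\{Z:|x|\le K\},
\]
\[
\tau=\tau_K:=\inf(t\ge0:|X_t|\le K),\qquad \zeta_R:=\inf(t\ge0:|X_t|\ge R).
\]
The letters $C,c$ denote positive constants which do not depend on time or on the initial state.

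There are many systems with constant $\Theta$. For any bounded Borel weights $w_i\ge1$, the intensities
\begin{equation}\label{ex}
\lambda_i(Z)=\frac{\theta\, w_i(Z)}{\max\big(1,\sum_j x_jw_j(Z)\big)},\qquad\theta>0,
\end{equation}
are bounded, are bounded away from zero on bounded sets, and give $\Theta=\theta$ for $|x|\ge1$.

We shall often use two simple facts. First, $|X_t|\le|X_0|+nt$. Second, with probability at least $e^{-\Lambda s}$ there is no jump on $[0,s]$, and then $|X_s|\ge ns$. In particular, $\zeta_R<\infty$ a.s.

Let $\xi_1,\dots,\xi_n$ be standard exponential variables, and for $\alpha>0$ let $G_\alpha$ have the density $v^{\alpha-1}e^{-v}/\Gamma(\alpha)$. These variables are independent of each other and of the process. Put
\[
S_x:=x_1\xi_1+\dots+x_n\xi_n,\qquad \A f(x):=\E f(S_x).
\]

\subsection*{Extended generator and exponential averages}

With $\partial$ denoting the derivative along the flow, the extended generator is
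\[
Lh(Z)=\partial h(Z)+\sum_i\lambda_i(Z)\,(h(Z^i)-h(Z)).
\]
If a Borel function $h(t,Z)$ is absolutely continuous along the flow, then
\begin{equation}\label{dyn}
h(t,Z_t)-h(0,Z_0)-\int_0^t(\partial_s+L)h(s,Z_s)\,ds
\end{equation}
is the compensated sum of the jumps of $h(t,Z_t)$. It is a martingale if $h$ is bounded on bounded sets (Dynkin's formula). If $X_0\ne0$, a singularity of order at most $|x|^{-1/2}$ at the origin is also allowed. Indeed, as $n\ge2$, each $|X^i_s|$ is at least the time elapsed since the last jump or since the start, so the compensator has integrable variation.

Note that $X_t\neq0$ for $t>0$, and that all coordinates of $X_t$ are positive except at $t=0$ and at the jump times. Hence $Lh$ is needed only at points with positive coordinates. All formulae for $L$ below are understood at such points.

\begin{lemma}\label{lem}
Let $f\in C^2(0,\infty)$ satisfy $|f|+r|f'|+r^2|f''|\le C(r^{-1/2}+r^N)$ for some $N>0$. Then $\A f$ is continuous, and absolutely continuous along the flow, on $\{x\ne0\}$. At points with positive coordinates,
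\begin{align}
\A f(x)-\A f(x^i)&=x_i\,\A f'(x),\label{jump}\\
L\A f&=\A(rf'')+(n-\Theta)\,\A f'.\label{key}
\end{align}
\end{lemma}

\noindent{\bf Proof}. Continuity follows by dominated convergence, since $S_x\ge x_j\xi_j$ for each $j$. Let $\Sigma=\sum\xi_i$. For $x\neq 0$ the variable
\[
\int_0^{s_0}\Sigma\,|f'(S_x+s\Sigma)|\,ds=\int_{S_x}^{S_x+s_0\Sigma}|f'(r)|\,dr
\]
is integrable, so absolute continuity follows from Fubini's theorem.

Now let all $x_i>0$. We have $S_x\ge\Sigma\min_i x_i$ and $\E\Sigma^{-3/2}<\infty$. So the expectations below are finite, and we may differentiate under the expectation sign. Integration by parts gives Stein's identity $\E\varphi(\xi_i)=\varphi(0)+\E\varphi'(\xi_i)$. Condition on $a=S_{x^i}>0$. The choice $\varphi(v)=f(a+x_iv)$ gives (\ref{jump}). The choice $\varphi(v)=vf'(a+x_iv)$ gives
\[
\frac{\partial}{\partial x_i}\A f(x)=\E\,\xi_if'(S_x)=\E f'(S_x)+\E\, x_i\xi_if''(S_x).
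\]
Summing over $i$ we get $\partial\A f=n\A f'+\A(rf'')$. By (\ref{jump}), the jumps contribute $-\Theta\A f'$. \hfill$\square$

\section{Recurrence of the process}

Our first Lyapunov functions are
\[
H_m(x):=\E S_x^m .
\]
For $n=2$ they equal $\Gamma(m+1)(x_1^{m+1}-x_2^{m+1})/(x_1-x_2)$. In general they are multiples of the complete homogeneous symmetric polynomials of fractional degree, cf.\ \cite{B}. For $m>-1$ the function $H_m$ is continuous, positive and homogeneous on $\{x\ne0\}$, so that $c|x|^m\le H_m(x)\le C|x|^m$. By (\ref{key}),
\begin{equation}\label{LH}
LH_m=m\,(m+n-1-\Theta)\,H_{m-1},\qquad m\ge-1/2 .
\end{equation}

For $\alpha>0$ we also use the time-dependent function
\[
F(t,x):=\PP(S_x/G_\alpha>t)=\A u(t,\cdot)(x),\qquad u(t,r):=\frac{t^{-\alpha}}{\Gamma(\alpha)}\int_0^rv^{\alpha-1}e^{-v/t}\,dv .
\]
Here $u$ is the classical tail of the time at which a squared Bessel process hits zero \cite{GY}. We have $ru_{rr}=(\alpha-1-r/t)u_r$ and $u_t=-(r/t)u_r$. Therefore (\ref{key}) gives
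\begin{equation}\label{LF}
(L-\partial_t)F=(\alpha+n-1-\Theta)\,\A u_r,\qquad 0<\A u_r\le \frac{H_{\alpha-1}(x)}{\Gamma(\alpha)\,t^{\alpha}} .
\end{equation}
By monotone convergence,
\begin{equation}\label{Ftail}
t^\alpha F(t,x)\uparrow H_\alpha(x)/\Gamma(\alpha+1),\qquad t\to\infty .
\end{equation}

\begin{theorem}\label{T1}
Let $K>0$, $Z=(\sigma,x)\notin\K$, $\theta\geq0$ and $\alpha:=\theta-n+1$.

\medskip
1. (Upper bound) If $\alpha>0$ and $\Theta\ge\theta$ outside $\K$, then for $t>0$ and $0<p<\alpha$,
\begin{equation}\label{up}
\PP_Z(\tau>t)\le\PP(S_x/G_\alpha>t),\qquad 
\E_Z\tau^p\le\frac{\Gamma(\alpha-p)}{\Gamma(\alpha)}\,H_p(x).
\end{equation}

2. (Lower bound) If $\alpha>0$ and $\Theta\le\theta$ outside $\K$, then
\[
\liminf_{t\to\infty}t^\alpha\,\PP_Z(\tau>t)>0,\quad\mbox{and so}\quad\E_Z\tau^\alpha=\infty .
\]

3. (Case of equality) If $\alpha>0$ and $\Theta=\theta$ outside $\K$, then
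\[
\lim_{t\to\infty}t^\alpha\,\PP_Z(\tau>t)=\frac{H_\alpha(x)-\E_ZH_\alpha(X_\tau)}{\Gamma(\alpha+1)}\in(0,\infty).
\]

4. (Recurrence and transience) If $\Theta\ge n-1$ outside $\K$, then $\tau<\infty$ a.s. If $\Theta\le\theta<n-1$ outside $\K$, then $|X_t|\to\infty$ a.s.
\end{theorem}

Since $L|x|=n-\Theta$, Theorem \ref{T1} says that the drift of one linear function governs all the moments. The next theorem allows $|x|$ to be replaced by an asymptotically equivalent function, so that $\Theta$ itself need not have a limit. Limits of $LV$ are taken as $|x|\to\infty$.

\begin{theorem}\label{T2}
Let $V:{\cal S}\to\mathbb R$ be continuously differentiable in $x$, with $V(Z)/|x|\to1$ as $|x|\to\infty$. Let $d\in\mathbb R$.

\medskip
1. If $\limsup LV\le d$ and $0<p<1-d$, then for $K$ large enough $\E_Z\tau^p\le C|x|^p$ for all $Z$.

\medskip
2. If $\liminf LV\ge d$ and $p>\max(0,1-d)$, then $\E_Z\tau^p=\infty$ for all $K>0$ and $Z\notin\K$.

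\medskip
3. Let $LV\to d<1$. Fix $K$ which is either large enough or such that $\inf_{|x|>K}\Theta>n-1$. If the initial state satisfies $|x|\to\infty$ and $x/|x|\to a$, then
\[
\frac{\tau}{|x|}\ \Longrightarrow\ \frac{a_1\xi_1+\dots+a_n\xi_n}{G_{1-d}} .
\]

4. If $LV\to d>0$, then from any initial state $S_{X_t}/t\Longrightarrow G_d$ as $t\to\infty$, with convergence of all moments. In particular, $\E_Z|X_t|/t\to d$.
\end{theorem}

\begin{remark}
Suppose that $\Theta=\theta>n-1$ outside $\K$, as in (\ref{ex}) with $K\geq1$. Then part 3 of Theorem \ref{T2} applies with $V=|x|$ and $1-d=\alpha$. So the first bound in (\ref{up}) is asymptotically attained. By Fatou's lemma, the ratio of the two sides of the second bound tends to $1$ as $|x|\to\infty$. Thus the exponents and the constants in (\ref{up}) are optimal for each such system.
\end{remark}

\noindent{\bf Proof of Theorem \ref{T1}}.

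\noindent{\bf 1.} Let $T:=S_{X_\tau}/G_\alpha$ on $\{\tau<\infty\}$, and $T:=0$ otherwise. Apply (\ref{dyn}) to $F(t+\eta-s,X_s)$ for $s\le t\wedge\tau$, where $\eta>0$. If $\Theta\ge\theta$ outside $\K$, then by (\ref{LF})
\[
\E_ZF(t+\eta-t\wedge\tau,X_{t\wedge\tau})\le F(t+\eta,x).
\]
Let $\eta\downarrow0$. Since $F(0+,y)=1$ for $y\neq0$, we obtain
\begin{equation}\label{comp}
\PP_Z(\tau+T>t)\le F(t,x).
\end{equation}
This proves the first bound in (\ref{up}). The second follows because $\E G_\alpha^{-p}=\Gamma(\alpha-p)/\Gamma(\alpha)$.

\medskip
\noindent{\bf 2.} If $\Theta\le\theta$ outside $\K$, the same argument gives (\ref{comp}) with the opposite sign. Hence, for $0<\epsilon<1$,
\[
F(t,x)\le\PP_Z(\tau>(1-\epsilon)t)+\PP_Z(T>(1-\epsilon)t)+\PP_Z(\tau>\epsilon t,\,T>\epsilon t).
\]
As $|X_\tau|\le K$, by (\ref{Ftail}) the last term is at most $C(\epsilon t)^{-\alpha}\PP_Z(\epsilon t<\tau<\infty)=o(t^{-\alpha})$. Also by (\ref{Ftail}),
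\[
t^\alpha\PP_Z(T>t)\to\E_Z[H_\alpha(X_\tau);\tau<\infty]/\Gamma(\alpha+1).
\]
Letting $t\to\infty$ and then $\epsilon\to0$, we get
\begin{equation}\label{low}
\liminf_{t\to\infty}t^\alpha\PP_Z(\tau>t)\ge\frac{H_\alpha(x)-\E_Z[H_\alpha(X_\tau);\tau<\infty]}{\Gamma(\alpha+1)} .
\end{equation}
The right side is positive for large $|x|$. For an arbitrary $Z\notin\K$ use $\PP_Z(\tau>t)\ge e^{-\Lambda s}\,\PP_{Z+s}(\tau>t)$ with a large $s$.

\medskip
\noindent{\bf 3.} Here $\tau<\infty$ a.s.\ by step 1, and (\ref{comp}) implies
\[
\PP_Z(\tau>t)+\PP_Z(T>t)-\PP_Z(\tau>t,\,T>t)\le F(t,x).
\]
With the estimates of step 2, this gives the upper bound matching (\ref{low}).

\medskip
\noindent{\bf 4.} Let $\Theta\le\theta<n-1$ outside $\K$, and put $m=\max(\alpha,-1/2)<0$. By (\ref{LH}), $LH_m\le0$ outside $\K$. So for $|x|>K'\ge K$ the process $H_m(X_{t\wedge\tau_{K'}})$ is a positive supermartingale, and $\PP_Z(\tau_{K'}<\infty)\le C(K'/|x|)^{|m|}$. Allowing first a long interval without jumps, we see that the event $\{|X_t|>K'$ for all large $t\}$ has probability bounded away from zero, uniformly in the initial state. By the Markov property and L\'evy's zero--one law this probability is $1$. This proves transience.

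\medskip
\noindent{\bf 5.} Finally, let $\Theta\ge n-1$ outside $\K$. The function $H:=\A\log$ satisfies
\[
H(x)=\log|x|+O(1),\qquad LH=(n-1-\Theta)H_{-1}.
\]
It is unbounded below, so we truncate it and estimate the resulting error. Fix $\delta>0$ with $n\delta<\min(K/2,1/(2\Lambda))$. Choose $M$ such that $H\ge-M$ for $|x|\ge\delta$, and put $\tilde H=\max(H,-M)$.

For $|x|>K$ let $x_j$ be a largest coordinate, and let $y(x)=|x^j|$. For $i\ne j$ we have $|x^i|\ge|x|/2>\delta$, so the truncation affects only the jump of element $j$. Put $w=\tilde H(x^j)-H(x^j)$. By (\ref{jump}), $0\le w\le H(x)-H(x^j)=x_jH_{-1}(x)$. Therefore
\[
L\tilde H=(n-1-\Theta)H_{-1}+\lambda_jw\le(n-1-\Theta+x_j\lambda_j)\frac{w}{x_j}
\le C\,\frac{1+|\log y|}{|x|}\,1(y<\delta).
\]

Let $t_0=0$, let $t_1<t_2<\dots$ be the jump times, and put
\[
a_k:=1(t_k<\tau,\ y(X_{t_k})<\delta)/|X_{t_k}| .
\]
Between jumps $y$ grows at speed $n-1$. So, if $t_k<\tau$, the integral of $(L\tilde H)_+$ over $[t_k,t_{k+1})$ is at most $Ca_k$.

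On the other hand, suppose $a_k>0$. During the next $\delta$ units of time along the flow we have $y<n\delta$. Then $x_j\lambda_j\ge n-1-\Lambda n\delta\ge1/2$, and a jump of element $j$ leads into $\K$. Thus $\PP_Z(\tau=t_{k+1}\mid{\cal F}_{t_k})\ge ca_k$. These events are disjoint, so $\E_Z\sum_ka_k\le1/c$.

By (\ref{dyn}) and Fatou's lemma, $\E_Z\tilde H(X_{\tau\wedge\zeta_R})\le H(x)+C$ for all $R>|x|$. Since $\tilde H\ge-M$ and $\tilde H\to\infty$ at infinity, $\PP_Z(\tau=\infty)\le\PP_Z(\zeta_R<\tau)\to0$ as $R\to\infty$. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{T2}}. Put $g=V-|x|$. Then $g=o(|x|)$ and $Lg=LV-(n-\Theta)$. We first add a correction to $H_m$, as in the usual method of perturbed test functions.

Let $m>0$, $J=mH_{m-1}$, and let $\epsilon>0$ be small. Approximate $J$ on the simplex $|x|=1$ by a polynomial, extend it by homogeneity and cut it off near the origin. In this way we obtain a $C^1$ function $\tilde J$ which for $|x|\ge1$ is homogeneous of degree $m-1$ and equals $(1-\kappa(x))J(x)$. We may arrange either $\epsilon\le\kappa\le2\epsilon$ or $-2\epsilon\le\kappa\le-\epsilon$. Put
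\[
W:=A+H_m+g\tilde J,
\]
with a constant $A$ such that $W\ge1$. Then $W/H_m\to1$ as $|x|\to\infty$. We have
\begin{equation}\label{prod}
L(g\tilde J)=\tilde JLg+g\,\partial\tilde J+\sum_i\lambda_i\,g(Z^i)\,(\tilde J(x^i)-\tilde J(x)).
\end{equation}
Here $g\,\partial\tilde J=o(|x|^{m-1})$, and
\[
g(Z^i)(\tilde J(x^i)-\tilde J(x))=x_i\cdot o(|x|^{m-1}).
\]
For $x_i\le|x|/2$ the latter follows from the mean value theorem. For $x_i>|x|/2$ it holds because both $g(Z^i)\tilde J(x^i)$ and $g(Z^i)\tilde J(x)$ are $o(|x|^m)$, as $m>0$. Together with (\ref{LH}) this gives
\begin{equation}\label{LW}
LW/J=m-1+(1-\kappa)LV+\kappa(n-\Theta)+(1+\Theta)\,o(1),\qquad|x|\to\infty .
\end{equation}

\noindent{\bf 1.} Take $0<m<1-d$ and $\kappa>0$. The term $-\kappa\Theta$ in (\ref{LW}) absorbs $\Theta\,o(1)$. So, for small $\epsilon$ and large $K$, we have $LW\le-cW^{1-1/m}$ outside $\K$. We claim that
\begin{equation}\label{tailm}
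\PP_Z(\tau>t)\le C(|x|/t)^m .
\end{equation}
It suffices to consider $Z\notin\K$ and $t\ge|x|$. If $m<1$, Dynkin's formula gives
\[
W(Z)\ge c\,\E_Z\int_0^{t\wedge\tau}|X_s|^{m-1}ds\ge c\,t\,(|x|+nt)^{m-1}\PP_Z(\tau>t),
\]
which implies (\ref{tailm}). If $m\ge1$, consider, as in \cite{AIM}, the function
\begin{equation}\label{Phi}
\Phi(t,w)=(w^{1/m}+ct/m)^m .
\end{equation}
It is increasing and concave in $w$, so outside $\K$ we have $(\partial_t+L)\Phi(t,W)\le\Phi_t+\Phi_wLW\le0$. Hence $(ct/m)^m\PP_Z(\tau>t)\le W(Z)$, and (\ref{tailm}) follows again. Choosing $m>p$ proves part 1.

\medskip
\noindent{\bf 2.} Take $m>\max(0,1-d)$ and $\kappa<0$. For small $\epsilon$ and large $K$, (\ref{LW}) gives $LW\ge0$ outside $\K$. Thus, for $R>|x|>K$,
\[
W(Z)\le\sup_\K W+CR^m\,\PP_Z(\zeta_R<\tau).
\]
With $R=|x|+nt$ we have $\zeta_R\ge t$. So $\PP_Z(\tau>t)\ge ct^{-m}$ for all $t\ge1$ and all sufficiently large $|x|$. Consequently there is $s_0$ such that for all $Z\in{\cal S}$ and $t\ge1$,
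\begin{equation}\label{escape}
\PP_Z(\mbox{no jump on }[0,s_0],\ \mbox{no visit to $\K$ on }[s_0,s_0+t])\ge ct^{-m}.
\end{equation}
This remains true for smaller $K$. Choosing $m=p$ proves part 2.

\medskip
\noindent{\bf 3.} Suppose that $LV\to d$. We first prove an averaging property. Fix $t>0$ and a continuous function $\psi$ on $[0,t]\times[0,\infty)^n$. Then
\begin{equation}\label{aver}
\frac1R\,\E_Z\int_0^{\rho}\psi(s/R,X_s/R)\,Lg(Z_s)\,ds\to0,\qquad R\to\infty,
\end{equation}
uniformly over $|x|\le R$ and stopping times $\rho\le Rt$.

Indeed, $|X_s|/R\le1+nt$ and $|Lg|\le C+\Theta$, while Dynkin's formula for $|x|$ gives
\begin{equation}\label{intT}
\E_Z\int_0^{Rt}\Theta(Z_s)\,ds\le R(1+nt).
\end{equation}
So by uniform approximation it suffices to treat a polynomial $\psi$. Apply (\ref{dyn}) to $g(Z_s)\psi(s/R,X_s/R)$ and expand as in (\ref{prod}). The boundary terms are $o(R)$. The integrand differs from $\psi Lg$ by at most $o(R)\cdot R^{-1}(1+\Theta)$. Hence (\ref{aver}) follows from (\ref{intT}).

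Now let $\alpha=1-d>0$, $R=|x|$, $\eta>0$, $0<\epsilon<1$ and $\tau'=\tau_{\epsilon R}$. By (\ref{LF}) and scaling, the function $h(s,x)=F(t+\eta-s/R,\,x/R)$ satisfies
\[
(\partial_s+L)h=R^{-1}\,(LV-d-Lg)\,\psi(s/R,x/R),\qquad\psi(s,y)=\A u_r(t+\eta-s,\cdot)(y).
\]
This $\psi$ is continuous for $|y|\ge\epsilon$, and its values elsewhere play no role before $\tau'$. Also $LV-d\to0$ uniformly on $|x|\ge\epsilon R$. So (\ref{dyn}) and (\ref{aver}), with $\rho=Rt\wedge\tau'$, give
\[
\E_ZF(t+\eta-\rho/R,\,X_\rho/R)\to F(t+\eta,a).
\]
Splitting the expectation according to whether $\tau'>Rt$, we find
\begin{align*}
\limsup\PP_Z(\tau'>Rt)\cdot\inf_{|y|\ge\epsilon}F(\eta,y)&\le F(t+\eta,a),\\
\liminf\PP_Z(\tau'>Rt)+\sup_{|y|\le\epsilon}F(\eta,y)&\ge F(t+\eta,a).
\end{align*}
In the second line use $\tau\ge\tau'$, and let $\epsilon\to0$ and then $\eta\to0$. This gives $\liminf\PP_Z(\tau>Rt)\ge F(t,a)$.

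In the first line let $\eta\to0$, which gives $\limsup\PP_Z(\tau'>Rt)\le F(t,a)$. By the strong Markov property, $\PP_Z(\tau-\tau'>\delta R)\le C(\epsilon/\delta)^m$ for some $m>0$ and all $\delta>0$. Here we use (\ref{tailm}) if $K$ is large, and (\ref{up}), (\ref{Ftail}) if $\inf_{|x|>K}\Theta>n-1$. Letting $\epsilon\to0$ yields $\limsup\PP_Z(\tau>R(t+\delta))\le F(t,a)$. Since $F(\cdot,a)$ is continuous, part 3 follows.

\medskip
\noindent{\bf 4.} As $d>0$, (\ref{escape}) holds with some $m<1$, for every $K$. Consider the moments $s\in[0,t]$ such that $Z_s\in\K$ and $\K$ is not visited on $[s+s_0,s+s_0+t]$. They form a set of diameter at most $s_0$. Taking the expectation of its measure, we get
\[
ct^{-m}\int_0^t\PP_Z(Z_s\in\K)\,ds\le s_0 .
\]
So the mean time spent in any bounded set up to time $t$ is $o(t)$. For an integer $k\ge1$, (\ref{LH}) gives
\[
t^{-k}\,\E_ZH_k(X_t)=t^{-k}H_k(x)+\frac kt\,\E_Z\int_0^t(k-1+LV-Lg)(Z_s)\,H_{k-1}(X_s/t)\,ds .
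\]
With an error $o(1)$ we may replace $LV$ by $d$ and, by (\ref{aver}), omit $Lg$. Induction from $H_0=1$ gives
\[
\E_Z(S_{X_t}/t)^k=t^{-k}\E_ZH_k(X_t)\to d(d+1)\cdots(d+k-1)=\E G_d^k .
\]
The gamma law is determined by its moments, which completes the proof. \hfill$\square$

\begin{remark}
For independent elements with $\lambda_i=\gamma_i/(1+x_i)$ and $0<\gamma_i<1$, the function $V=\sum_i(1+x_i-(1+x_i)^{\gamma_i})$ satisfies $LV\equiv\sum_i(1-\gamma_i)$. So Theorem \ref{T2} covers this case, and it returns the exponent $1-\sum_i(1-\gamma_i)$ known for intersections of independent renewal processes \cite{AB,SW}. Part 4 is an analogue of the Dynkin--Lamperti limit theorem for the age of a single renewal process.
\end{remark}

\begin{remark}\label{rem3}
Under the elementwise assumption (\ref{old}) there is a better choice than $V=|x|$. Let $\gamma>1$, $M\ge1$, and
\[
V=\sum_i\phi(x_i),\qquad \phi(r)=r\chi(r),\qquad \chi(r)=\Big(\frac{1+r}{M+r}\Big)^{\gamma-1}.
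\]
The expression $\phi'-\gamma\phi/(1+r)$ tends to $1-\gamma$ at infinity. It is at most $\chi/(1+r)$, which is uniformly small for large $M$. Hence $\limsup LV\le1-\gamma+\epsilon$ with $\epsilon$ arbitrarily small, and Theorem \ref{T2} gives $\E_Z\tau^p<\infty$ for every $p<\gamma$ and large $K$. So the constant $2$ in \cite{V} is the exact threshold for (\ref{new}), but not for (\ref{old}).
\end{remark}

\subsection*{Note on convergence rate}

Let ${\cal P}^Z_t$ be the law of $Z_t$ given $Z_0=Z$, and let $\|\mu-\nu\|_{TV}=\sup_B|\mu(B)-\nu(B)|$.

\begin{theorem}\label{T3}
1. If $\Theta\le n$ outside $\K$, there is no stationary distribution. If $\Theta\le\theta$ outside $\K$ with $\theta>n$, then any stationary distribution $\pi$ satisfies
\[
\|{\cal P}_t^Z-\pi\|_{TV}\ge c\,(1+|x|+t)^{-(\theta-n)}\quad\mbox{for all } Z \mbox{ and } t\geq0 .
\]

2. Let $\Theta\ge\theta>n$ outside $\K$, and let each $\lambda_i$ be bounded away from zero on bounded sets. Then there is a unique stationary distribution $\pi$, and
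\[
\|{\cal P}_t^Z-\pi\|_{TV}\le C\Big(\frac{1+|x|}{t}\Big)^{\theta-n}\quad\mbox{for all } Z \mbox{ and } t>0 .
\]
\end{theorem}

In particular, each of the systems (\ref{ex}) with $\theta>n$ converges at the exact rate $t^{-(\theta-n)}$, whatever the weights.

\medskip
\noindent{\bf Proof}. Put $\alpha=\theta-n+1\ge1$, taking $\theta=n$ for the first assertion. A stationary distribution $\pi$ is concentrated on points with positive coordinates. By (\ref{dyn}), $\int Lh\,d\pi=0$ whenever $h$ and $Lh$ are bounded.

\medskip
\noindent{\bf 1.} Assume that $\Theta\le\theta$ outside $\K$ and that $\pi$ is stationary. Write $H=H_\alpha$ and fix $b_0>\max_\K H$. For $b>b_0$ put $w_b=(H\wedge b-b_0)_+$. Both $w_b$ and $Lw_b$ are bounded.

The function $H$ increases along the flow and decreases at jumps, and $LH\ge0$ outside $\K$ by (\ref{LH}). Hence on $\{H<b\}$ we have $Lw_b=L(H-b_0)_+\ge0$. So
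\[
I(b):=\int_{H<b}L(H-b_0)_+\,d\pi=\int_{H\ge b}\sum_i\lambda_i\,(w_b(x)-w_b(x^i))\,d\pi
\]
is nondecreasing in $b$.

If $I(b)=0$, the stationary process never jumps from $\{H\ge b\}$ into $\{H<b\}$. Since it leaves the bounded set $\{H<b\}$ a.s., this forces $\pi(H<b)=0$. Thus $I(b)\ge c>0$ for large $b$.

On $\{H\ge b\}$ we have $|x|\ge cb^{1/\alpha}$, and by (\ref{jump})
\[
w_b(x)-w_b(x^i)\le b\Big(1-\frac{H(x^i)}{H(x)}\Big)=\frac{b\,\alpha\, x_iH_{\alpha-1}(x)}{H_\alpha(x)}\le C\,b^{1-1/\alpha}x_i .
\]
Therefore $c\le I(b)\le C\theta\, b^{1-1/\alpha}\pi(H\ge b)$ for large $b$. For $\alpha=1$ this is impossible. For $\alpha>1$ it gives $\pi(|x|>R)\ge c(1+R)^{1-\alpha}$ for all $R\ge0$. The lower bound follows because $|X_t|\le|x|+nt$.

\medskip
\noindent{\bf 2.} Now assume the conditions of part 2. We first compare two initial states by a standard drift and coupling argument (cf.\ \cite{DFG}). Fix $m$ with $\max(1,\alpha-1)<m<\alpha$, and put $W=1+H_m$. By (\ref{LH}), $LW\le C-cW^{1-1/m}$. There is no jump on $[0,1]$ with probability at least $e^{-\Lambda}$, so Dynkin's formula gives, with new constants,
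\[
\E_ZW(Z_1)\le W(Z)+C-cW(Z)^{1-1/m}.
\]

For $Z$ in a bounded set, the laws ${\cal P}^Z_1$ have a common nonzero minorant. To see this, let every element jump once on $(1/2,1)$, let the initially working elements also jump once on $(0,1/2)$, and allow no other jumps. The joint density of these jump times is bounded below. Hence ${\cal P}_1^Z$ dominates a fixed multiple of the Lebesgue measure on $\{\sigma=0\}\times(0,1/2)^n$.

Run two copies at integer times, coupling each step maximally, and let $N$ be the time when they coincide. For $\bar W=W(Z)+W(Z')$ we have
\[
\E\bar W_1\le\bar W+C_1-2c_1\bar W^{1-1/m}.
\]
On the bounded set $\{c_1\bar W^{1-1/m}\le C_1\}$ the copies coincide after one step with probability at least some $q>0$. Therefore $U=(\bar W+C_1/q)\,1(Z\ne Z')$ satisfies
\[
\E U_1\le U-c_1\bar W^{1-1/m}\le U-cU^{1-1/m}\qquad\mbox{for }Z\ne Z'.
\]
Note that $(U-cU^{1-1/m})^{1/m}\le U^{1/m}-c/m$. By Jensen's inequality, $\Phi(k\wedge N,U_{k\wedge N})$ is then a supermartingale, with $\Phi$ from (\ref{Phi}). So $\PP(N>k)\le CU_0k^{-m}$, and
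\begin{equation}\label{two}
\|{\cal P}_t^Z-{\cal P}_t^{Z'}\|_{TV}\le C\min\Big(1,\frac{1+|x|+|x'|}{t}\Big)^m .
\end{equation}
In particular, $\|{\cal P}^Z_{t+s}-{\cal P}^Z_t\|_{TV}\le C(1+|x|)^mt^{-m}$ for $0\le s\le1$. Since $m>1$, the laws ${\cal P}_t^Z$ converge in total variation. The limit $\pi$ is stationary. By (\ref{two}) it does not depend on $Z$, and so it is the only stationary distribution.

\medskip
\noindent{\bf 3.} It remains to bound the tail of $\pi$. As $\alpha>1$, the functions $F(t,\cdot)$ and $LF(t,\cdot)$ are bounded. Integrating (\ref{LF}) against $\pi$ gives
\[
-\frac{d}{dt}\int F(t,x)\,d\pi=\int(\theta-\Theta)\,\A u_r\,d\pi\le\frac{\theta\max_\K H_{\alpha-1}}{\Gamma(\alpha)\,t^{\alpha}} .
\]
Integration over $[t,\infty)$ yields $\int F(t,x)\,d\pi\le Ct^{1-\alpha}$. For $|x|\ge t$ we have $F(t,x)\ge\PP(\xi_1>nG_\alpha)>0$. Hence $\pi(|x|\ge t)\le Ct^{1-\alpha}$. Since $m>\alpha-1$, integrating (\ref{two}) against $\pi(dZ')$ gives the required bound. \hfill$\square$

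\begin{remark}
Suppose that the intensities are bounded away from zero on bounded sets, and that $\limsup LV\le d<0$ for some $V$ as in Theorem \ref{T2}. Then step 2 applies to the function $W$ from the proof of that theorem, for any $1<m<1-d$. Dynkin's formula and Fatou's lemma give $\int|x|^{m-1}d\pi<\infty$, so (\ref{two}) yields the rate $t^{1-m}$. Under (\ref{old}) with $\gamma>1$, Remark \ref{rem3} therefore gives every rate $t^{-\ell}$ with $\ell<\gamma-1$. For $\gamma>2$ this agrees with \cite{Z3}.
\end{remark}

\end{document}
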